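# Weighted classes and a nearly largest possible ternary class of facet defining inequalities of the weak order polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak order polytope underlies integer programming models for rankings with ties. Escobedo and Yasmin derived five classes of its facet defining inequalities (FDIs), each built on at most two fixed alternatives, and conjectured that such classes exist for more fixed alternatives. Their FDIs are *ternary*, meaning that all left-hand side coefficients lie in $\{-1,0,1\}$, and on $n$ alternatives there are $O(n^22^n)$ of them. This paper strengthens their result in two ways. First, it gives an explicit class with arbitrarily many fixed alternatives and arbitrary positive integer weights, and determines exactly which members are FDIs. Both conjectures follow. Second, it constructs $3^{n^2-o(n^2)}$ ternary FDIs. Only $3^{n(n-1)}$ ternary vectors exist, so the leading term of the exponent is best possible.

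## 1. Introduction

Rankings with ties arise in preference aggregation and in probabilistic models of choice. In both settings one needs linear inequalities describing the weak order polytope $P^n_{\rm WO}$, whose vertices encode all such rankings of $n$ alternatives. Its facet defining inequalities (FDIs) are those that no description can omit.

Complete lists of FDIs are available for $n=4$ (Fiorini and Fishburn, 2004) and $n=5$ (Regenwetter and Davis-Stober, 2012). For general $n$, Doignon and Fiorini (2002) determined which of the clique partitioning facets of Grötschel and Wakabayashi (1990) yield FDIs. The 2-partition and 2-chorded families in question have $2^{O(n\log n)}$ members. For the linear ordering polytope, which is a face of $P^n_{\rm WO}$, Koppen (1995) obtained ternary facets from stability-critical graphs on at most $n/2$ vertices. These number at most $2^{n^2/8+o(n^2)}$. Doignon and Rexhep (2016) classified, for three order polytopes, the FDIs whose coefficients and right-hand side all lie in $\{-1,0,1\}$, and left the weak order case open.

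The closest work is that of Escobedo and Yasmin (2020). They fix one or two alternatives, treat all others uniformly, and obtain five classes of ternary FDIs, called T1 and T2-1 to T2-4. With all relabelings and liftings, these contain $O(n^22^n)$ inequalities. Their Conjecture 1 proposes eight classes with three fixed alternatives, which they checked for $5\le n\le10$. Their Conjecture 2 predicts, for any number $k\le n-2$ of fixed alternatives, classes of FDIs involving every pair of alternatives.

This work makes two contributions. The first is the class of *pivot inequalities*, for which we give a necessary and sufficient condition to be facet defining (Theorem 3). The case of unit weights contains T2-1 to T2-4 and settles both conjectures. The second is the class of *address inequalities*. It shows that, for large $n$, the number of ternary FDIs lies between $3^{n^2-n^{2-\delta}}$ and $3^{n^2-n}$, for an absolute constant $\delta>0$ (Theorem 5). Two earlier ideas are used for the pivot class: validity rests on the quadratic identity behind hypermetric and 2-partition inequalities (see Deza and Laurent, 1997), and the facet proof merges and reverses adjacent buckets, as Escobedo and Yasmin do.

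Section 2 fixes notation. Section 3 proves that both classes are valid and lists ranking structures that attain equality. Section 4 proves the facet results and the count. Section 5 derives the two conjectures and raises further questions. One probabilistic construction is deferred to the appendix.

## 2. Notation, Definitions, and Background

A *weak order* $W$ on a set $N$ of $n$ alternatives is a reflexive, transitive and total relation $\succeq$. Its equivalence classes are called *buckets*. We write $u\approx v$ for a tie, and say that $u$ is *ahead of* $v$ if $u\succ v$. A *position* is a bucket, a gap between consecutive buckets, or one of the two ends.

For $u\ne v$, put $x^W_{uv}=\mathbb I(u\succeq v)$. The polytope $P^n_{\rm WO}$ is the convex hull of the vectors $x^W$. The quantity $t_{uv}=x_{uv}+x_{vu}-1$ indicates a tie. Coefficient vectors are viewed as matrices with zero diagonal, and $\pi(A,B)=\sum_{u\in A,v\in B}\pi_{uv}$.

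A weak order is *tight* for a valid inequality (VI) $\pi x\le\pi_0$ if it attains equality. Merging two adjacent singleton buckets changes exactly one coordinate, so $P^n_{\rm WO}$ is full-dimensional. Consequently, a VI with $\pi\neq0$ and at least one tight order is an FDI if and only if every $\gamma$ for which $\gamma x$ is constant on the tight orders is a multiple of $\pi$. The *mirror image* of an FDI, obtained by exchanging each $x_{uv}$ with $x_{vu}$, is again an FDI.

**Lemma 1 (Lifting Lemma; Fiorini and Fishburn, 2004).** *An FDI of $P^n_{\rm WO}$, extended by zero coefficients, is an FDI of $P^{n+1}_{\rm WO}$.*

We also use the inequality of Hoeffding (1963): a sum of $k$ independent random variables, each at most $b$ in absolute value, deviates from its mean by more than $\tau$ with probability at most $2\exp(-\tau^2/(2kb^2))$.

## 3. Constructing Valid Inequalities

### 3.1. Pivot Inequalities

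Partition $N$ into a *pivot* $p$, a nonempty set $S$, and a set $T$ with $|T|\ge2$. The fixed alternatives are those of $S\cup\{p\}$. Give each $i\in S$ a positive integer weight $b_i$, and put $b_j=-1$ for $j\in T$ and $b_p=0$. The weight of a set $B$ is $b(B)=\sum_{v\in B}b_v$.

**Theorem 1 (Pivot VI).** *For $\varepsilon\in\{1,-1\}$, the inequality*
$$
\varepsilon\sum_{v\ne p}b_vx_{vp}-\sum_{\{u,v\}\subseteq N}b_ub_vt_{uv}\ \le\ \sum_{v\in N}\frac{b_v(b_v+\varepsilon)}2 \tag{1}
$$
*is valid for $P^n_{\rm WO}$. Its tight orders are exactly those described in Table 1.*

**Table 1.** Ranking structure attaining equality in the Pivot VI

| Bucket | Permitted weights |
|---|---|
| Ahead of $p$, or containing $p$ | $0$ or $\varepsilon$ |
| Behind $p$ | $0$ or $-\varepsilon$ |

*Proof.* Summing over the buckets $B$ of a weak order gives
$$
\sum_B b(B)^2=\sum_vb_v^2+2\sum_{\{u,v\}}b_ub_vt_{uv}. \tag{2}
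$$
The slack of (1) therefore equals
$$
\sum_{B\succeq p}\frac{b(B)(b(B)-\varepsilon)}2+\sum_{B\prec p}\frac{b(B)(b(B)+\varepsilon)}2 .
$$
Each numerator is a product of consecutive integers. It is nonnegative, and it vanishes exactly in the listed cases. $\square$

### 3.2. Address Inequalities

The second class is designed so that a tight order has one very large bucket, with $O(\log n)$ groups of alternatives outside it. The choice of these groups spells two addresses. One allows a small block of alternatives to move ahead of the large bucket, and the other allows a single alternative to move behind it. Every other move is expensive. Each pair of addresses thus tests one short piece of one row of $\pi$, and the test only concerns how often each value occurs there. This leaves almost complete freedom in choosing $\pi$.

**Parameters.** Put $q=210$ and $\delta=10^{-7}$. For a large integer $d$, let $\omega=2d(q-1)$, let $\ell$ be a multiple of $\omega$, and set
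$$
D=12q(4d+1)+8,\qquad m=9\ell q^d,\qquad n=Dm .
$$
We assume $\ell=n^{1/20+o(1)}$, so that $q^d=n^{19/20+o(1)}$ and $d,D=\Theta(\log n)$. All statements about this class are for sufficiently large $n$. Define
$$
K=\omega\lceil n^{1-\delta}\rceil,\qquad M=D^2K,\qquad H=D^4K,\qquad C=96H .
$$
Each of these four numbers is $n^{1-\delta+o(1)}$, and hence $o(m)$.

**Groups and registers.** Divide $N$ into $D$ *groups* of size $m$, and let $P_u$ be the group containing $u$. One group is the *anchor* $O$. The others form *upper registers* $U_0,\dots,U_{2d}$ and *lower registers* $L_0,\dots,L_{2d}$. Register $L_0$ has seven groups. Every other register has $12q$ groups, each with a *symbol* $\sigma(Q)\in\mathbb Z_q$ and a *phase* $\varphi(Q)\in\mathbb Z_3$. Every combination of symbol and phase occurs four times in such a register.

Define weights on ordered pairs of groups as follows:

- $w(P,P)=C$;
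- $w(O,Q)=w(Q,O)=(2R-3)M$ if $Q$ lies in a register of $R$ groups;
- $w(P,Q)=-2M$ for distinct groups of the same register;
- $w(P,Q)=-K$ for groups of different registers that are both upper or both lower;
- $w(P,Q)=K$ and $w(Q,P)=0$ for $P$ upper and $Q$ lower.

For a weak order $\bar W$ on the groups, let $w(\bar W)=\sum_{P\succeq Q}w(P,Q)$. The bucket $G$ containing $O$ is the *ground*. Call $\bar W$ a *state* if each register has exactly one group outside $G$ (its *out group*), each out group forms a bucket by itself, and the upper and lower out groups are respectively ahead of and behind $G$. We also regard a state as a weak order on $N$.

The out group of $L_0$ is denoted by $E$. A state is *standard* if the out group of $U_0$ is directly ahead of $G$ and $E$ is directly behind $G$.

**Lemma 2.** *All states have the same value $w^*$. Every other weak order on the groups has value at most $w^*-K$.*

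*Proof.* Suppose that $r$ of the $R$ groups of a register lie in $G$. Up to a constant, the terms in $M$ for this register sum to $Mr(2R-2-r)$, minus $2M$ for each of its tied pairs outside $G$. This is largest for $r=R-1$, and smaller by at least $M$ otherwise. The terms $\pm K$ vary in total by at most $\binom D2K\le M-K$.

Now let every register have one out group. The terms $\pm K$ are then maximized exactly when no two upper out groups are tied, no two lower out groups are tied, and $P\succeq Q$ for all upper $P$ and lower $Q$. These conditions describe the states. $\square$

For a group $P$ and a position $y$ of a state, put
$$
w_P(y)=\sum_{Q\ne P}\bigl(w(P,Q)\,\mathbb I(y\succeq Q)+w(Q,P)\,\mathbb I(Q\succeq y)\bigr).
$$
Then $|w_P(y)|=O(DM)=o(H)$. For $P\subseteq G$, define
$$
\rho_P^+=\mathbb I(P=O)(24q-3)M-\sum_{Q\subseteq G\setminus P}w(Q,P),\qquad
\rho_P^-=w(E,P)-\sum_{Q\subseteq G\setminus P}w(P,Q).
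$$
These numbers are the same in every state with $P\subseteq G$, because the weights between distinct groups depend only on their registers.

Let $y$ move away from $G$. Passing an out group never increases $w_P$, and it leaves $w_O$ unchanged. Joining an upper out group $Q$ adds $w(P,Q)$, which is nonpositive for $P\neq O$ and equals $(24q-3)M$ for $P=O$. Hence
$$
w_P(y)-w_P(G)\le\rho_P^+\quad(y\succ G),\qquad w_P(E)-w_P(G)\le\rho_P^- . \tag{3}
$$
The first bound is attained in the gap directly ahead of $G$ if $P\ne O$, and at every upper out group if $P=O$. The second is attained in standard states. Set
$$
\alpha_P=C-H-\rho_P^+=(95+o(1))H,\qquad \beta_P=C-2H-\rho_P^--\ell=(94+o(1))H .
$$
Both are multiples of $\omega$.

**Blocks and addresses.** Label the members of $P$ as $u=(P,z,i,j)$, with $z\in\mathbb Z_q^d$, $i\in\mathbb Z_3$ and $1\le j\le3\ell$. Fixing $(P,z)$ gives a *block*, and fixing $(P,z,i)$ gives a *cell*. For a cell $c$, let $c^+$ be the cell of the same block with $i$ replaced by $i+1$. Partition the blocks of each group into *trios*, each consisting of three blocks that differ only in $z_d$.

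Fix an injection $\iota$ from the triples $(P,i,j)$ into $\mathbb Z_q^d$. The *address* of $u$ is
$$
a(u)=\bigl(z,\ z+\iota(P,i,j)\bigr)\in\mathbb Z_q^{2d}.
$$
The address $a(J)$ of the block $J=(P,z)$ is that of $(P,z,0,1)$. Distinct alternatives have distinct addresses, and so do distinct blocks.

Assign to each block $J\subseteq P$ a group $e(J)\in L_0\setminus\{P\}$, using all permitted values equally often within $P$. This is possible because $42$ divides $q$. Define $h_J$ on $L_0$ as follows. Put $h_J(Q)=H$ for $Q\notin\{P,e(J)\}$, put $h_J(P)=0$ if $P\in L_0$, and choose $h_J(e(J))\in\{-5H,-6H\}$ so that the values sum to zero.

Let $\chi(0)=1/(2d)$, and let $\chi(r)=-1/\omega$ for nonzero $r\in\mathbb Z_q$. Let $\vartheta(r)\in\{-1,0,1\}$ be the representative of $r\in\mathbb Z_3$. For $u=(P,z,i,j)$ in the block $J$, and for $1\le k\le2d$, define the integers
$$
\begin{aligned}
f_u(Q)&=\beta_P\,\chi(a_k(u)-\sigma(Q)) &&(Q\in L_k),\\
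g_u(Q)&=\alpha_P\,\chi(a_k(J)-\sigma(Q))+\mathbb I(k=1)\,\vartheta(i-\varphi(Q)) &&(Q\in U_k),\\
f_u(Q)&=g_u(Q)=h_J(Q) &&(Q\in L_0).
\end{aligned}
$$
All other values of $f_u$ and $g_u$ are zero. For fixed $u$, both functions sum to zero over each register. For fixed $Q$, both sum to zero as $u$ runs over any group. Finally, put
$$
\mu_{uv}=\frac{w(P_u,P_v)+f_u(P_v)+g_v(P_u)}m,\qquad \mu(W)=\sum_{u\succeq v}\mu_{uv},
$$
where $u=v$ is allowed.

**Definition 1.** A matrix $\pi\in\{-1,0,1\}^{N\times N}$ is *conforming* if the following hold.

- **(C1)** $\pi(u,Q)=w(P_u,Q)+f_u(Q)$ and $\pi(Q,u)=w(Q,P_u)+g_u(Q)$ for all $u$ and $Q$.
- **(C2)** $\pi_{uv}=0$ whenever $u$ and $v$ lie in the same block.
- **(C3)** For each cell $c$ and each $u$ outside its block, $|\{v\in c:\pi_{uv}=1\}|=\ell-\pi(u,c^+)$ and $|\pi(u,c)|\le\ell/d$. Moreover, $\pi(u,c)=0$ if $P_u\in L_1$ and $c$ lies in an upper group.
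- **(C4)** $|\pi x^W-\mu(W)|\le n^{1.96}$ for every weak order $W$.
- **(C5)** Each column has at least $m/20$ entries equal to $1$ in each group.
- **(C6)** For any distinct $v,v'$ in a cell, there are two rows outside its trio that have entries $(1,0)$ and $(0,1)$ at $(v,v')$ and agree on all other columns of the trio.

Lemma 4 below shows that conforming matrices are plentiful. For now, fix one.

A state *releases* a block $J$ if $J\subseteq G$, $h_J(E)=H$, and the symbols of the out groups of $U_1,\dots,U_{2d}$ spell $a(J)$. It *selects* an alternative $u$ of a block $J'$ if $J'\subseteq G$, $h_{J'}(E)=H$, and the symbols of the out groups of $L_1,\dots,L_{2d}$ spell $a(u)$. A state releases at most one block and selects at most one alternative.

The *bonus* of $v=(P,z,i,j)$ is $\theta_v=\vartheta(i-\varphi)$, where $\varphi$ is the phase of the out group of $U_1$. Thus one cell $c$ of each block has bonus $0$, the cell $c^+$ has bonus $1$, and the third cell has bonus $-1$.

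When a standard state releases $J$, define two *levels* $y_2\succ y_1\succ G$. If $J\subseteq O$, they are the two buckets nearest to $G$ and ahead of it. Otherwise, they are two new buckets in the gap directly ahead of $G$.

**Lemma 3 (Single moves).** *In a state, let $\Delta_u(y)$ be the change in $\pi x$ when $u$ alone moves from its bucket to another position $y$.*

1. *If the block of $u$ is released and $y\succ G$, then $\Delta_u(y)\le\theta_u$. In a standard state, equality holds at $y_1$ and $y_2$.*
2. *If $u$ is selected and $y\prec G$, then $\Delta_u(y)\le-\ell$. In a standard state, equality holds at $E$.*
3. *In every other case, $\Delta_u(y)\le-H/d$.*

*Proof.* Let $u\in J\subseteq P$. For a position $y$ of any weak order on the groups, put
$$
\psi_u(y)=\sum_Q\bigl(f_u(Q)\,\mathbb I(y\succeq Q)+g_u(Q)\,\mathbb I(Q\succeq y)\bigr).
$$
Writing $P$ also for the bucket containing $P$, condition (C1) gives
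$$
\Delta_u(y)=-C+w_P(y)-w_P(P)+\psi_u(y)-\psi_u(P).
$$
Since $f_u$ and $g_u$ sum to zero over each register, in a state we have
$$
\psi_u(y)=\begin{cases}\sum_{Q\succeq y}g_u(Q)&\text{if }y\succ G,\\ -h_J(E)&\text{if }y=G,\\ F(y)+h_J(E)\,\mathbb I(y=E)&\text{if }y\prec G,\end{cases}
\qquad\text{where } F(y)=\sum_{Q\preceq y,\ Q\ne E}f_u(Q).
$$
Only out groups occur in these sums.

Suppose first that $P\subseteq G$ and $y\succ G$. By (3),
$$
\Delta_u(y)\le(\psi_u(y)-\alpha_P)+(h_J(E)-H).
$$
If $J$ is released, the out groups of $U_1,\dots,U_{2d}$ have positive values $g_u(Q)$ with sum $\alpha_P+\theta_u$. In a standard state, all of them are counted at $y_1$ and $y_2$, where (3) is also attained. This proves part 1. If $J$ is not released, then either a symbol is wrong or $h_J(E)\le0$. The bound is then at most $1-\alpha_P/(2d)$ or $1-H$, respectively.

Next let $P\subseteq G$ and $y\prec G$. We always have $F(y)\le\beta_P$. For $y\ne E$, this gives $\Delta_u(y)\le-H+o(H)$. For $y=E$, (3) gives
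$$
\Delta_u(E)\le-\ell+(F(E)-\beta_P)+2(h_J(E)-H).
$$
This is at most $-\ell$, with equality throughout if the state is standard and selects $u$. If $u$ is not selected, the bound drops by at least $\beta_P/(2d)$.

Finally, let $P$ be an out group. Recall that $h_J(E)=0$ if $P=E$. Therefore $\psi_u(P)\ge-C/(q-1)-1\ge-H/2$. At every position, $\psi_u(y)\le(95+o(1))H$. Hence $\Delta_u(y)\le-H/2+o(H)$. $\square$

**Theorem 2 (Address VI).** *For every conforming $\pi$, the inequality*
$$
\pi x\le mw^*+3\ell \tag{4}
$$
*is valid for $P^n_{\rm WO}$, and the weak orders in Table 2 are tight.*

**Table 2.** Ranking structures attaining equality in the Address VI. Start from a standard state that releases $J$, and let $c$ be the cell of $J$ with bonus $0$. Each member of a set $A\subseteq J$ moves to either $y_1$ or $y_2$.

| | Further move | Condition on $A$ |
|---|---|---|
| #1 | None | $c^+\subseteq A\subseteq c\cup c^+$ |
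| #2 | A selected $u\notin J$ joins $E$ | $A$ contains each $v\in J$ with $\theta_v+\pi_{uv}>0$ and none with $\theta_v+\pi_{uv}<0$ |

*Proof.* By (C1), every state has $\pi x=mw^*$. Let $W$ satisfy $\pi x^W\ge mw^*$. We first show that $W$ is close to a state, and then bound its value exactly.

Choose a uniformly random representative from each group, independently. The representatives induce a weak order $\bar W$ on the groups. Let $y(u)$ be the position of $u$ relative to them, and let $Z$ be the set of alternatives not tied with their own representative. The number of pairs $(u,v)\in P^2$ with $u\succeq v$ is $m^2-\frac m2\mathbb E|Z\cap P|$. Also, $\sum_{u\in P}\psi_u(P)=0$. The definition of $\mu$ thus gives
$$
\mu(W)=\mathbb E\Bigl[m\,w(\bar W)-\frac C2|Z|+\sum_{u\in Z}\bigl(\psi_u(y(u))-\psi_u(P_u)\bigr)\Bigr]. \tag{5}
$$

Fix any $\bar W$, and call $u$ *atypical* if two values of $\psi_u$ differ by more than $C/4$. Register $L_0$ contributes to $\psi_u(y)$ the sum of $h_J$ over its groups tied with $y$, where $J$ is the block of $u$. This is at most $6H=C/16$ in absolute value. The terms in $\vartheta$ contribute $O(1)$.

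For fixed $y,P,i,j$ and uniformly random $z$, the remaining terms form a sum of $d$ independent variables of mean zero, one for each coordinate of $z$. Each variable involves four registers, and each register contributes at most $6C/d$ in absolute value. By Hoeffding's inequality, the sum exceeds $C/17$ in absolute value with probability at most
$$
2\exp\bigl(-d/(2\cdot17^2\cdot24^2)\bigr)\le n^{-5\delta}.
$$
There are at most $2D+1$ positions. So at most $n^{1-4\delta}$ alternatives are atypical. The same estimates show that $|\psi_u|=O(C)$ for every $u$.

Combining (5), (C4) and Lemma 2 yields
$$
\mathbb E\Bigl[mK\,\mathbb I(\bar W\text{ is not a state})+\frac C4|Z|\Bigr]=O(Cn^{1-4\delta})=o(mK).
$$
Hence, for some choice of representatives, $\bar W$ is a state and $|Z|=O(n^{1-4\delta})=o(H/d)$. Fix this choice.

The order $W$ arises from $\bar W$ by moving the members of $Z$. Each variable involves only two alternatives, so
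$$
\pi x^W-mw^*=\sum_{u\in Z}\Delta_u(y(u))+\sum_{\{u,v\}\subseteq Z}\kappa_{uv}. \tag{6}
$$
Here $\kappa_{uv}$ is the change in $\pi_{uv}x_{uv}+\pi_{vu}x_{vu}$ when both alternatives move, minus its changes when each moves alone. In particular, $|\kappa_{uv}|\le4$.

At most $9\ell+1$ moves fall under parts 1 and 2 of Lemma 3. If $r\ge1$ moves fell under part 3, then (6) would be at most $O(\ell^2)+r(4|Z|-H/d)<0$, contrary to the choice of $W$. So $Z$ consists of a possibly empty subset $A$ of a released block $J$, moved ahead of $G$, and possibly a selected $u$, moved behind $G$.

By (C2), $\kappa$ vanishes within $J$. If no selected alternative moves behind $G$, or if it belongs to $J$, or if $A=\emptyset$, then (6) is at most $\sum_{v\in A}\theta_v\le3\ell$.

In the remaining case, take $v\in A$. Moving $u$, $v$ or both changes $x_{uv}$ from $1$ to $0$ and leaves $x_{vu}=1$. Thus $\kappa_{uv}=\pi_{uv}$. With $c$ the cell of bonus $0$, the value of (6) is at most
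$$
-\ell+\sum_{v\in J}\max\{0,\theta_v+\pi_{uv}\}=-\ell+|\{v\in c:\pi_{uv}=1\}|+3\ell+\pi(u,c^+)=3\ell,
$$
by (C3). This proves (4). Identity (6) also applies to the orders in Table 2, and the equality cases of Lemma 3 show that they attain $3\ell$. $\square$

## 4. Constructing Facet Defining Inequalities

### 4.1. Building Blocks

The facet proofs compare nearby tight orders. Merging a bucket $B$ with the bucket $B'$ directly behind it changes $\gamma x$ by $\gamma(B',B)$. If $v$ and $v'$ each range independently over two places while all other alternatives stay put, then the *mixed difference* of $\gamma x$, that is, its alternating sum over the four orders, involves only $\gamma_{vv'}$ and $\gamma_{v'v}$.

For the address class, we need some freedom in choosing states. Releasing a block and selecting an alternative constrain each register separately. Since every combination of symbol and phase occurs four times, an out group with a prescribed symbol and phase can avoid any three given groups. Since $L_0$ has seven groups, $E$ can satisfy $h_J(E)=H$ for any three given blocks $J$. In particular:

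**(S)** Given an alternative $u$ and two cells, there are two standard states that select $u$, have the same lower out groups, and release the respective blocks with bonus $0$ on the respective cells.

The last ingredient is proved in the appendix.

**Lemma 4.** *There are at least $3^{n^2-n^{2-2\delta+o(1)}}$ conforming matrices.*

### 4.2. Facet Proofs

**Theorem 3 (Pivot FDI).** *For either sign $\varepsilon$, inequality (1) is an FDI of $P^n_{\rm WO}$ if and only if*
$$
|T|\ge2+\sum_{i\in S}(b_i-1). \tag{7}
$$

*Proof.* Suppose that (7) fails. Put $b'_i=b_i-1$ on $S$, and $b'=b$ elsewhere. Then $b'(N)\ge-1$. By Table 1, every bucket of a tight order has $b'(B)\le0$. Hence $\sum_Bb'(B)^2=-b'(N)$ for all tight orders. By (2) applied to $b'$, this is a linear equation in $x$. It has nonzero coefficients within $T$ and does not involve $p$, so it is not a multiple of (1). Thus (1) is not an FDI.

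Now assume (7). Call a set *basic* if it is a singleton of $T$, or if it consists of one $i\in S$ together with $b_i-1$ or $b_i$ members of $T$. These sets have weights $-1$, $1$ and $0$, respectively. By (7), any family of disjoint basic sets, at most two of which have nonpositive weight, extends to a partition of $S\cup T$ into basic sets.

Call a weak order on $S\cup T$ *admissible* if its bucket weights lie in $\{-1,0,1\}$ and all buckets of weight $\varepsilon$ precede all buckets of weight $-\varepsilon$. Inserting $p$ between these two kinds gives a tight order. In each comparison below, we complete the named buckets to a basic partition and place them between the remaining buckets of weights $\varepsilon$ and $-\varepsilon$.

Let $\gamma x$ be constant on the tight orders. If $B$ is basic of weight $0$ or $\varepsilon$, then $p$ may lie in $B$ or directly behind it, so $\gamma(p,B)=0$. This gives $\gamma_{pj}=0$ for $j\in T$: directly if $\varepsilon=-1$, and by comparing $B$ with $B\cup\{j\}$ if $\varepsilon=1$. Then $\gamma_{pi}=0$ for $i\in S$ as well.

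If $B$ has weight $0$, then $p$ may also lie directly ahead of it, so $\gamma(B,p)=0$. Since $1\le b_i<|T|$, exchanging members of $T$ shows that all $\gamma_{jp}$ are equal, and that $\gamma_{ip}=-b_i\gamma_{jp}$. After subtracting a multiple of the coefficient vector of (1), we may therefore assume that $\gamma$ does not involve $p$. Then $\gamma x$ is constant on admissible orders. By mirror symmetry of this condition, take $\varepsilon=1$.

Let $B$ be a basic set containing some $i\in S$, and let $j\in T\setminus B$. Placing $B$ directly ahead of $\{j\}$ is admissible, and so is merging the two. Thus $\gamma(j,B)=0$. Given $j'\in T\setminus\{j\}$, choose $B$ of weight $1$ avoiding $j$ and $j'$, and compare it with $B\cup\{j'\}$. This gives $\gamma_{jj'}=0$, and then $\gamma_{ji}=0$.

If $B$ has weight $0$, then $\{j\}$ may also precede it. So $\gamma(B,j)=0$, and $\gamma_{ij}=0$. Finally, for distinct $i,i'\in S$, merge a basic set of weight $1$ containing $i$ with a following one of weight $0$ containing $i'$. This gives $\gamma_{i'i}=0$. Hence $\gamma=0$. $\square$

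**Theorem 4 (Address FDI).** *For every conforming $\pi$, inequality (4) is an FDI of $P^n_{\rm WO}$.*

*Proof.* Let $\gamma x$ be constant on the orders of Table 2. Throughout, $G$ is the ground of the underlying state, before any move.

*Step 1: $\gamma$ vanishes within blocks.* Two distinct members of a block can be named $v,v'$ so that $v\in c$ and $v'\in c\cup c^+$ for some cell $c$. Give $c$ bonus $0$. In structure #1, $v$ may occupy $G$, $y_1$ or $y_2$, while $v'$ independently occupies $y_1$ or $y_2$. The mixed difference with $v$ at $G$ or $y_1$ gives $\gamma_{vv'}=0$. The one with $v$ at $y_1$ or $y_2$ gives $\gamma_{vv'}+\gamma_{v'v}=0$.

Steps 2 and 3 concern a block $J$ that satisfies the following condition:
$$
J\not\subseteq O,\quad\text{or}\quad\text{all columns of }\gamma\text{ outside }O\text{ vanish}. \tag{8}
$$

*Step 2: each column of $J$ has one free parameter.* Let $v\in J$. By Step 1 and (8), moving $v$ from $G$ to $y_1$ changes $\gamma x$ by $-\gamma(G,v)$ in structure #1, and by $\gamma_{uv}-\gamma(G,v)$ in structure #2. For standard states releasing $J$, it follows that
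$$
\gamma(G,v)=\begin{cases}0&\text{if }\theta_v=0,\\ \gamma_{uv}&\text{if }u\notin J\text{ is selected and }\theta_v=-\pi_{uv}.\end{cases} \tag{9}
$$
In particular, $\pi_{uv}=0$ implies $\gamma_{uv}=0$.

Among these states, $\gamma(G,v)$ depends only on the out group of $U_1$. Indeed, suppose that two of them share that group. Replace it in both by one group that keeps $J$ released and makes $\theta_v=0$. The two sums change by the same amount, and both become zero.

If $u,u'\notin J$ satisfy $\pi_{uv}=\pi_{u'v}$, we can apply (9) to them with a common out group of $U_1$, chosen to avoid $P_u$, $P_{u'}$ and $P_v$. So $\gamma_{uv}=\gamma_{u'v}$. Write $\lambda_v$ for the value of $\gamma_{uv}$ when $\pi_{uv}=1$, and $\lambda_v'$ for its value when $\pi_{uv}=-1$.

Take a state as in (9) with $\theta_v=0$, and let $n_\pm$ count the $u\in G$ with $\pi_{uv}=\pm1$. Then $n_+\lambda_v+n_-\lambda_v'=0$. By (C5), $n_+\ge m/20$, and by (C1), $n_+-n_-=\pi(G,v)=o(m)$. If $v\notin O$, then in fact $\pi(G,v)=-\Delta_v(y_1)=0$. Therefore
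$$
\lambda_v'=-\lambda_v\quad(v\notin O),\qquad \lambda_v'=-(1+o(1))\lambda_v\quad(v\in O), \tag{10}
$$
uniformly in $v$.

*Step 3: $\lambda_v$ is constant on each cell of $J$.* For any cell $c$ and any $u$ outside its block, put
$$
A(u,c)=c^+\cup\{v\in c:\pi_{uv}=1\},\qquad \Gamma(u,c)=\gamma(u,A(u,c)).
$$
Take a standard state that selects $u$ and releases this block with bonus $0$ on $c$. The set $A(u,c)$ is permitted in both structures of Table 2. Comparing the two orders, which differ only by the move of $u$, gives
$$
\Gamma(u,c)=\gamma(u,G)-\gamma(E,u). \tag{11}
$$
This identity does not require (8).

Now let $c\subseteq J$, let $c'$ be the corresponding cell of another block of the same trio, and let $u$ lie outside the trio. Apply (11) to $c$ and $c^+$, using states that differ only in their out groups $Q,Q'\in U_1$. The two blocks have the same group and the same first address symbol, so the same $Q,Q'$ also serve for $c'$ and $c'^+$. Hence
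$$
\Gamma(u,c)-\Gamma(u,c^+)=\gamma(u,Q')-\gamma(u,Q)=\Gamma(u,c')-\Gamma(u,c'^+).
$$
Given distinct $v,v'\in c$, equate the outer expressions for each of the two rows provided by (C6), and subtract. By Step 2, these two rows of $\gamma$ agree on the trio except at $v$ and $v'$. Of the four terms, only $\Gamma(\cdot,c)$ involves those columns. We obtain $\lambda_v=\lambda_{v'}$. Denote the common value by $\lambda_c$.

*Step 4: columns outside $O$.* Steps 2 and 3 give $\gamma_{uv}=\lambda_c\pi_{uv}$ whenever $v\in c$ and $c\not\subseteq O$. Fix $u$ with $P_u\in L_1$. By (C3), $\gamma(u,Q)=0$ for every upper group $Q$. The right-hand side of (11) therefore depends only on the lower out groups. By (S), $\Gamma(u,c)$ takes a single value, say $\ell\lambda$, on all cells outside the block of $u$. This includes the cells of $O$.

For such a cell outside $O$, condition (C3) turns this into
$$
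\bigl(\ell-\pi(u,c^+)\bigr)(\lambda_c-\lambda)+\pi(u,c^+)(\lambda_{c^+}-\lambda)=0 .
$$
Within a block, choose $c$ to maximize $|\lambda_c-\lambda|$. Since $|\pi(u,c^+)|\le\ell/d$, this maximum is zero. A second choice of $u$, in a different block, covers the block omitted so far. It yields the same $\lambda$, because the two choices have cells in common.

Replace $\gamma$ by $\gamma-\lambda\pi$. All columns outside $O$ now vanish.

*Step 5: columns in $O$.* Condition (8) now holds for the blocks of $O$, so Steps 2 and 3 apply to them. For $u$ as in Step 4, the common value of $\Gamma(u,c)$ is now zero. For each cell $c\subseteq O$, (10) and (C3) give
$$
0=\Gamma(u,c)=(1+o(1))\,\ell\,\lambda_c+o(\ell)\,\lambda_{c^+}.
$$
Choosing $c$ with $|\lambda_c|$ largest shows that all these parameters vanish. Hence $\gamma=0$. $\square$

**Theorem 5 (Number of ternary FDIs).** *Let $\tau(n)$ be the number of facets of $P^n_{\rm WO}$ defined by an inequality whose left-hand side coefficients lie in $\{-1,0,1\}$. With $\delta=10^{-7}$, for all sufficiently large $n$,*
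$$
3^{\,n^2-n^{2-\delta}}\le\tau(n)\le3^{\,n^2-n}.
$$

*Proof.* A coefficient vector determines at most one facet, which gives the upper bound.

For the lower bound, put $d=\lfloor\frac{19}{20}\log_qn\rfloor$. Let $\ell$ be the largest multiple of $\omega$ with $n':=9\ell Dq^d\le n$. Then $\ell=n^{1/20+o(1)}$ and $n-n'\le n^{19/20+o(1)}$. Apply Lemma 4 and Theorem 4 on $n'$ alternatives, and then Lemma 1. This gives at least $3^{n^2-n^{2-2\delta+o(1)}}$ ternary FDIs of $P^n_{\rm WO}$. Distinct nonzero ternary vectors are not positive multiples of each other, so the facets are distinct. $\square$

## 5. Additional Insights and Open Questions

With unit weights on $S$, condition (7) is simply $|T|\ge2$. In the variables $x$, inequality (1) then reads
$$
\varepsilon\Bigl(\sum_{i\in S}x_{ip}-\sum_{j\in T}x_{jp}\Bigr)+\sum_{i\in S,\,j\in T}(x_{ij}+x_{ji})-\sum_{\substack{i,i'\in S\\ i\ne i'}}x_{ii'}-\sum_{\substack{j,j'\in T\\ j\ne j'}}x_{jj'}\le r_\varepsilon+|S||T|-\binom{|S|}2-\binom{|T|}2,
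$$
where $r_1=|S|$ and $r_{-1}=|T|$. Table 3 identifies the smallest cases with the inequalities of Escobedo and Yasmin. Where their formulas place a pivot term inside a double sum, it is counted once for each $j$, as in their digraphs. Their remaining class, T1, is a 2-partition inequality.

**Table 3.** Special cases of the Pivot FDI, together with their mirror images

| Size of $S$ | $\varepsilon$ | Right-hand side | Escobedo and Yasmin (2020) |
|---|---|---|---|
| 1 | $1$ | $2-(n-3)(n-4)/2$ | T2-1, T2-2 |
| 1 | $-1$ | $3-(n-4)(n-5)/2$ | T2-4, T2-3 |
| 2 | $1$ | $4-(n-5)(n-6)/2$ | Conjecture 1, first four inequalities |
| 2 | $-1$ | $5-(n-6)(n-7)/2$ | Conjecture 1, last four inequalities |

In the last two rows, the pivot is their $i_2$ or $i_3$. Theorem 3 therefore proves Conjecture 1 for all $n\ge5$. For any $2\le k\le n-2$, taking $|S|=k-1$ gives classes of FDIs with $k$ fixed alternatives in which every pair of alternatives occurs. Together with T1 for $k=1$, this establishes Conjecture 2. Non-unit weights give further FDIs. For example, $S=\{i\}$ and $b_i=n-3$ give one with coefficients $\pm1$ and $n-3$.

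Theorem 5 limits how concise a classification of the ternary FDIs can be. Any encoding of them needs $(1-o(1))\,n^2\log_23$ bits for some facet, which is asymptotically the cost of listing all coefficients. The theorem is asymptotic: the constants were not optimized, and the construction requires extremely large $n$. It also leaves the right-hand side unrestricted, so it does not count the primary facets of Doignon and Rexhep. We leave open whether the error term in the exponent can be reduced to $n^{1+o(1)}$, and whether the linear ordering and clique partitioning polytopes admit an analogous count.

## Appendix. Proof of Lemma 4

A *segment* is the restriction of a row $u$ to a cell $c$. We prescribe the segment sums, fill the segments at random, and then alter a few entries. Put $\eta=2C/m=n^{-\delta+o(1)}$. Then $|\mu_{uv}|\le\eta$, the matrix $\mu$ is constant on each segment, and $\mu$ has the integer row and column sums required in (C1).

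**Segment sums.** Start with the array $s(u,c)=\mu(u,c)$. An ordered pair of blocks indexes a $9\ell\times3$ subarray, whose rows and columns we order by their labels. Order each trio cyclically. For each block $J$, followed in its trio by $J'$ and $J''$, take the subarray at $(J,J)$. Subtract it at $(J,J)$ and $(J'',J')$, and add it at $(J,J')$ and $(J'',J)$. This clears the diagonal subarrays and preserves all row and column sums within each pair of groups.

Within each ordered pair of groups, these sums are integers. By the integrality of transportation polytopes with integer bounds, each entry can be rounded to its floor or ceiling without changing them. The resulting integer array satisfies
$$
|s(u,c)|=O(\eta\ell),\qquad \sum_{u,c}|s(u,c)-\mu(u,c)|=O(n^2/\ell). \tag{12}
$$
It vanishes when $c$ lies in the block of $u$. It also vanishes when $P_u\in L_1$ and $c$ lies in an upper group, because $\mu$ is zero there.

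**Random filling.** Set $\pi=0$ within blocks. Fill every other segment $(u,c)$ independently and uniformly, subject to having $\ell-s(u,c^+)$ entries $1$ and $\ell-s(u,c^+)-s(u,c)$ entries $-1$. Then $\pi(u,c)=s(u,c)$, so (C2) and (C3) hold.

Each of the three values occurs $(1+O(\eta))\ell$ times in a segment. By Stirling's formula, a segment has $3^{3\ell-O(\eta^2\ell+\log\ell)}$ fillings. There are $n(n-9\ell)/(3\ell)$ random segments, so there are $3^{n^2-O(\eta^2n^2)}$ equally likely matrices. With probability $1-o(1)$, the following three statements hold.

(a) For every $W$, we have $|\pi x^W-\mu(W)|=O(n^2/\ell)$. Indeed, (12) gives this bound for the expectation of $\pi x^W$. Each segment contributes at most $3\ell$ in absolute value, so a deviation of $n^2/\ell$ has probability $\exp(-\Omega(n^2/\ell^3))$. There are at most $n^n$ weak orders.

(b) For every group $Q$ and every $v$, we have $|\pi(Q,v)-\mu(Q,v)|\le n^{0.6}$. Here the summands are independent. If $v\in c$, their total has mean $\sum_{u\in Q}s(u,c)/(3\ell)=\mu(Q,v)$, and Hoeffding's inequality applies.

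(c) For every group $Q$ and all distinct $v,v'$ in a cell, at least $m/10$ rows of $Q$ have entries $(1,0)$ at $(v,v')$. Each row outside the block of $v$ does so independently with probability $1/9+o(1)$, so Hoeffding's inequality applies again.

**Alterations.** Take any matrix satisfying (a)–(c). We only permute entries within segments, which preserves (C2), (C3) and the row sums in (C1).

For each trio, the nine values $s(u,c)$ form at most $\ell^9$ different vectors. Hence at least $n^{1/2}$ rows outside the trio share one vector, and so have the same value counts in each of the nine segments. Reserve two of these rows for each of the $O(\ell^2)$ pairs $v,v'$ lying in a common cell of the trio, using distinct rows for distinct pairs. Rearrange their segments on the trio as (C6) requires. The errors in (b) remain $O(n^{0.6})$.

Now fix a group $Q$ and a cell $c$. The errors $\pi(Q,v)-\mu(Q,v)$, for $v\in c$, are integers with sum zero. While some $v$ has positive error, choose $v'$ with negative error, and swap the entries $(1,0)$ at $(v,v')$ in some row of $Q$. Use a row that is neither reserved for this trio nor previously used for this cell. Only $O(\ell n^{0.6})=o(m)$ swaps are needed, so (c) always provides such a row.

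After all pairs $(Q,c)$ have been treated, (C1) and (C6) hold. Condition (C5) follows from (c), since only $o(m)$ entries of any column were changed in any group. At most $n^{1.7}$ entries were changed in total, so (C4) follows from (a).

Each resulting conforming matrix arises from at most $3^{O(n^{1.7}\log n)}$ initial matrices. The number of conforming matrices is therefore at least $3^{n^2-O(\eta^2n^2)}=3^{n^2-n^{2-2\delta+o(1)}}$. $\square$
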